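# A Short Proof of the Attack Power Bound for Event-Triggered Dynamic Watermarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Zhang, Li, Fei and Zhou proposed an event-triggered dynamic watermarking (ETDW) scheme for linear networked control systems with send-on-delta transmission and independent white Gaussian noises. Their security theorem says that a generalized replay attack passing both asymptotic tests has power at most the trace of the covariance bound in the second test. This paper gives a short, self-contained proof. Firstly, symmetry of the noise keeps the transmission rate away from zero. Secondly, the correlation test then forces the attack scaling factor to vanish. Thirdly, expanding one square bounds the attack power by the residual power. All three steps use one elementary martingale lemma, and no stability assumption is needed. When the averaged covariance bounds stay bounded, the same estimates show that the finite sample tests eventually detect attacks exceeding the bound by an explicit margin. An example shows that a margin is necessary.

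## I. Introduction

A networked control system (NCS) closes its feedback loop over a channel that an adversary may alter. Its sensors may also have too little energy to transmit every sample. Dynamic watermarking addresses the first difficulty by adding a secret random signal to the loop. Event-triggered communication addresses the second by sending a measurement only when it has changed enough.

Watermarking of the control input was introduced against replay attacks by Mo and Sinopoli [2]. Satchidanandan and Kumar [3] showed, for several classes of systems, that attacks passing suitable tests have zero power. Hespanhol *et al.* [4] and Porter *et al.* [5] obtained this conclusion for generalized replay attacks (GRAs) on time-invariant and time-varying systems, and finite sample tests were developed in [6]. In [7], the watermark is instead added to the output before transmission and subtracted on reception.

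Du *et al.* [1] combined the latter mechanism with an event trigger. Their covariance test is an inequality, so zero attack power can no longer be expected. Their security theorem [1, Th. 2] bounds the power of an undetected GRA by the trace of the matrix in that test. This is the theorem reproved here.

The proof in [1] is deferred to supplementary material that we were unable to consult. Our point of comparison is therefore [5], from which [1] takes its attack model and its limit theorem. There, the estimation error is split into a nominal part and an attack-driven part. The guarantee then follows from five intermediate results [5, Ths. III.7–III.11], using contraction assumptions and autocorrelation estimates. An event trigger makes the closed loop nonlinear and the estimator gain random, which raises two questions:

1. Can the bound be proved without analysing the estimation error?
2. The attack acts only at transmissions. What prevents these from being too rare for the watermark to expose it?

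**Table I. Attack power guarantees and their proofs.**

| Ref. | Watermarked signal | Communication | Undetected power | Main tool |
|---|---|---|---|---|
| [3] | Input | Periodic | Zero | Martingale strong law |
| [5] | Input | Periodic | Zero | Error decomposition, autocorrelation bounds |
| [1] | Output | Event-triggered | At most the trace of the test bound | See its supplement |
| This paper | Output | Event-triggered | Same as [1] | Martingale strong law, noise symmetry |

The contributions are as follows.

1. The security theorem of [1] is proved for the model of Section II, without any stability assumption and with singular noise covariances allowed. The estimation error never appears. The second question is settled by a one-line symmetry argument.
2. A detection guarantee for the finite sample tests follows, under a boundedness condition and with an additional margin. It is weaker than the separate finite sample statement [1, Th. 3], which we do not claim. Section IV explains why.

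Two ideas are borrowed. The plan of first eliminating the scaling factor and then bounding the remaining power comes from [4], [5]. The use of a martingale strong law to remove the cross term of a square comes from the proof of [3, Th. 1]. That strong law is classical [8], [9], and we include its proof.

Section II states the model and the tests, Section III gives the proofs, Section IV works out an example, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and symmetric matrices are ordered by positive semidefiniteness. The symbol p-lim denotes the limit in probability. An unmarked sum runs over $k=1,\dots,i$, and the argument $k$ is often omitted inside it. The symbols $o(\cdot)$ and $O(\cdot)$ hold almost surely (a.s.) as $i\to\infty$. We drop the subscript $n$ used in [1].

## II. Problem Formulation

### A. NCSs with the ETDW Scheme

*1) Plant and trigger:* For $k\ge1$, with $x(k)\in\mathbb R^{n_x}$ and $y(k)\in\mathbb R^{n_y}$,

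$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k).\tag{1}$$

Given $\delta>0$, the triggering signal and the held measurement are

$$\gamma(k)=\mathbf 1\{\|y(k)-\bar y(k-1)\|^2>\delta\},\qquad \bar y(k)=\gamma(k)y(k)+(1-\gamma(k))\bar y(k-1).\tag{2}$$

*2) Watermark and GRAs:* The sender adds a watermark $d(k)$ to $\bar y(k)$. The attacker then adds

$$a(k)=\gamma(k)\big(s(\bar y(k)+d(k))+Cx_a(k)+v_a(k)\big),\qquad x_a(k+1)=A_ax_a(k),\tag{3}$$

where $s\in\mathbb R$ is the scaling factor and $A_a$ has spectral radius less than one. The receiver subtracts $d(k)$ and forms the residual

$$r(k)=\bar y(k)+a(k)-C\hat x(k|k-1).\tag{4}$$

The sequences $w,v,d,v_a$ are i.i.d. centred Gaussian, with covariances $\mathcal E_w,\mathcal E_v,\mathcal E_d,\mathcal E_{v_a}$, and $\mathcal E_d$ has full rank. We read the independence assumptions of [1] in the usual way: the four sequences and the initial data are mutually independent.

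*3) Estimator and controller:* These are

$$\hat x(k|k)=\hat x(k|k-1)+L(k)r(k),\quad u(k)=K\hat x(k|k),\quad \hat x(k+1|k)=A\hat x(k|k)+Bu(k).$$

With $\beta_1,\beta_2>0$ and $c_j=1+\beta_j(1-\gamma(k))$, the gain is computed from $P(1)\ge0$ by

$$\begin{aligned}
\Psi(k)&=c_1CP(k)C^T+c_2\mathcal E_v+(1-\gamma(k))(1+\beta_1^{-1}+\beta_2^{-1})\delta I,\\
L(k)&=c_1P(k)C^T\Psi(k)^{-1},\\
P(k+1)&=c_1A(I-L(k)C)P(k)A^T+\mathcal E_w.
\end{aligned}\tag{5}$$

As in [1], the gain is taken to be defined, that is, $\Psi(k)$ is invertible.

### B. Asymptotic ETDW Tests

Put

$$\mathcal D_i=\sum rd^T,\qquad \mathcal R_i=\sum rr^T,\qquad \mathcal A(i)=\frac1i\sum\|a\|^2.$$

**Definition 1.** The *asymptotic attack power* is $\operatorname{p-lim}_{i\to\infty}\mathcal A(i)$.

The two tests are

$$\operatorname*{p-lim}_{i\to\infty}\frac1i\mathcal D_i=0,\qquad \operatorname*{p-lim}_{i\to\infty}\frac1i\mathcal R_i\le\Psi_*.\tag{6}$$

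**Remark 1.** In [1], $\Psi_*$ is $\Psi(k)$, with $k$ left free in both the test and the conclusion. We allow any finite, possibly random, symmetric matrix $\Psi_*$, which covers every choice of $k$. Definition 1 presupposes that a limit exists, so we also give the conclusion in a form that does not.

## III. Security Property of Event-Triggered Dynamic Watermarking

### A. Analysis of the Asymptotic Tests

**Lemma 1** (cf. [8], [9])**.** Let $q(k),\xi(k)$ be random vectors. Suppose that, given $q(1),\dots,q(k),\xi(1),\dots,\xi(k-1)$, the vector $\xi(k)$ has mean zero and second moment at most a constant $c$. Then

$$\sum q^T\xi=o\Big(i+\sum\|q\|^2\Big).$$

*Proof:* Let $S_i=1+i+\sum\|q\|^2$. Since $\|q(k)\|^2/S_k^2\le 1/S_{k-1}-1/S_k$, the martingale $\sum q(k)^T\xi(k)/S_k$ has second moment at most $c$. It therefore converges a.s. Kronecker's lemma gives $\sum q^T\xi=o(S_i)$. ∎

**Theorem 1** (security theorem of [1])**.** For the system (1)–(5), if both tests (6) hold, then

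$$\mathcal A(i)\le\frac1i\operatorname{tr}\mathcal R_i+o(1).\tag{7}$$

Consequently, $\mathbb P(\mathcal A(i)>\operatorname{tr}\Psi_*+\varepsilon)\to0$ for every $\varepsilon>0$. In particular, the asymptotic attack power, whenever it is defined, satisfies

$$\operatorname*{p-lim}_{i\to\infty}\frac1i\sum a^Ta\le\operatorname{tr}\Psi_*\quad\text{a.s.}$$

*Proof:* Suppose $\mathcal E_v\ne0$; the Appendix covers $\mathcal E_v=0$. Let $\mathcal F_k$ be generated by the initial data and the four noise sequences up to time $k$. The loop enters only through the following causality property.

> **(F)** The vectors $y(k)-v(k)$, $\bar y(k-1)$, $\hat x(k|k-1)$ and $x_a(k)$ are $\mathcal F_{k-1}$-measurable. The vectors $v(k),d(k),v_a(k)$ are $\mathcal F_k$-measurable, and independent of one another and of $\mathcal F_{k-1}$.

*Step 1: Transmissions are frequent.* Write $y(k)-\bar y(k-1)=m+v(k)$, where $m$ is $\mathcal F_{k-1}$-measurable. Since $\max(\|m+v\|,\|m-v\|)\ge\|v\|$ and $v(k)$ is symmetric,

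$$\mathbb P(\gamma(k)=1\mid\mathcal F_{k-1})\ge p:=\tfrac12\,\mathbb P(\|v(k)\|^2>\delta)>0.$$

Hence $\mathbb E[\gamma(k)\|d(k)\|^2\mid\mathcal F_{k-1}]\ge p\operatorname{tr}\mathcal E_d$. Apply Lemma 1 with $q=1$ and with $\xi(k)$ equal to $\gamma(k)\|d(k)\|^2$ minus this conditional mean. Its conditional second moment is at most $\mathbb E\|d(1)\|^4$, so

$$\sum\gamma\|d\|^2\ge i\,p\operatorname{tr}\mathcal E_d-o(i).\tag{8}$$

*Step 2: The scaling factor is zero.* By (3) and (4), the vector $q(k)=r(k)-s\gamma(k)d(k)$ is determined by $\mathcal F_{k-1}$, $v(k)$ and $v_a(k)$. Also,

$$\sum\|q\|^2\le2\operatorname{tr}\mathcal R_i+2s^2\sum\|d\|^2=2\operatorname{tr}\mathcal R_i+O(i).$$

Lemma 1 with $\xi=d$ therefore gives

$$\operatorname{tr}\mathcal D_i=s\sum\gamma\|d\|^2+o(i+\operatorname{tr}\mathcal R_i).\tag{9}$$

Choose a subsequence along which both limits in (6) hold a.s. Along it, $\operatorname{tr}\mathcal D_i=o(i)$ and $\operatorname{tr}\mathcal R_i=O(i)$. Then (8) and (9) force $s=0$.

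*Step 3: The attack cannot be cancelled in the residual.* Now $a=\gamma(Cx_a+v_a)$ and $r=z+a$, where $z(k)=\bar y(k)-C\hat x(k|k-1)$. Both $z(k)$ and $\gamma(k)$ are determined by $\mathcal F_{k-1}$ and $v(k)$. With $Z_i=\sum\|z\|^2$,

$$\sum z^Ta=\sum(\gamma z)^Tv_a+\sum\gamma z^TCx_a=o(i+Z_i).$$

Here the first sum is handled by Lemma 1. The second is $O(\sqrt{Z_i})$ by the Cauchy–Schwarz inequality, because $x_a(k)$ decays geometrically. Expanding $\|z+a\|^2$ gives

$$\operatorname{tr}\mathcal R_i=i\mathcal A(i)+Z_i+\eta_i(i+Z_i),\qquad\eta_i\to0\ \text{ a.s.}$$

Once $|\eta_i|\le1$, the right side is at least $i\mathcal A(i)-|\eta_i|\,i$. This proves (7). The remaining assertions follow by taking the trace in the second test. ∎

**Remark 2.** For $\mathcal E_v\ne0$, the proof uses neither (5) nor the linearity of the plant. It applies to any plant, estimator and controller satisfying (F), with the same trigger, noise laws and attack. Stability is unnecessary because the error term in Lemma 1 is relative to $\sum\|q\|^2$. In Step 2 this quantity is controlled by the second test, and in Step 3 it is absorbed by $Z_i$.

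### B. Analysis of the Finite Sample Tests

Let $\bar\Psi_i=\frac1i\sum\Psi(k)$. Fix thresholds $\vartheta_{1,i},\vartheta_{2,i}\to0$ and a constant $h\ge0$. The adding-threshold detector of [1] is *silent* at time $i$ if

$$\Big\|\frac1i\mathcal D_i\Big\|<\vartheta_{1,i}\quad\text{and}\quad\Big\|\frac1i\mathcal R_i-\bar\Psi_i\Big\|<\vartheta_{2,i}+h.\tag{10}$$

In [1], both thresholds are positive multiples of $\sqrt{\ln i/i}$.

**Theorem 2.** Consider the system (1)–(5). Almost surely, if $\bar\Psi_i$ stays bounded and

$$\liminf_{i\to\infty}\big(\mathcal A(i)-\operatorname{tr}\bar\Psi_i\big)>n_yh,\tag{11}$$

then the detector is silent only finitely often.

*Proof:* Estimates (8) and (9) hold a.s. without the tests (6), and Step 3 needs only $s=0$. Suppose that there are infinitely many silent times. Along them,

$$\operatorname{tr}\mathcal D_i=o(i),\qquad \frac1i\operatorname{tr}\mathcal R_i\le\operatorname{tr}\bar\Psi_i+n_yh+o(1)=O(1).$$

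Thus (8) and (9) give $s=0$, and Step 3 gives (7). At the silent times, (7) contradicts (11). The case $\mathcal E_v=0$ is again covered by the Appendix. ∎

## IV. An Example

### A. System

Take the scalar system with $A=0$, $B=C=1$, $\mathcal E_w=0$ and $\mathcal E_v=1$. Let $x(1)=\hat x(1|0)=P(1)=0$ and $\bar y(0)\sim\mathcal N(0,1)$. Then $L=0$, $\hat x=0$ and $y=v$. With $\delta=2$ and $\beta_1=\beta_2=0.02$, we have $\Psi(k)=1$ at transmissions and $\Psi(k)=203.02$ otherwise.

The Markov chain $\bar y$ moves from $b$ to a fresh standard normal $v$ exactly when $(v-b)^2>2$. This rule is symmetric in $b$ and $v$, so $\mathcal N(0,1)$ is stationary. The chain is irreducible, hence ergodic. With $U=(v-b)/\sqrt2\sim\mathcal N(0,1)$, the transmission rate is $\varrho=\mathbb P(|U|>1)\approx0.317$. Therefore

$$\bar\Psi_i\to\bar\Psi=\varrho+203.02(1-\varrho)\approx138.9.$$

Consider the GRA with $s=0$ and $x_a=0$. The ergodic theorem gives $\mathcal A(i)\to\mathcal A=\varrho\,\mathcal E_{v_a}$ and $\mathcal R_i/i\to1+\mathcal A$ a.s. The sequence $d$ is independent of the sequence $r$. Conditionally on $r$, the sum $\mathcal D_i$ is thus a Brownian motion sampled at the times $\mathcal E_d\mathcal R_i$. The law of the iterated logarithm gives $\mathcal D_i=O(\sqrt{i\ln\ln i})$. Hence the first condition in (10) eventually holds for the thresholds of [1].

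### B. Sharpness of the Power Bound

With $\Psi_*=\bar\Psi$, the attack of power $\mathcal A=\bar\Psi-1$ passes both tests (6). Since $\bar\Psi\to\infty$ as $\beta_1,\beta_2\to0$, the bound in Theorem 1 cannot be multiplied by any universal constant smaller than one.

### C. Need for a Margin in the Finite Sample Tests

Without attack, $|\mathcal R_i/i-\bar\Psi_i|\to\bar\Psi-1\approx137.9$. So every $h<\bar\Psi-1$ produces false alarms at all large times.

If $h\ge\bar\Psi-1$, take $\mathcal A=250$, which exceeds both values of $\Psi(k)$. Then $|\mathcal R_i/i-\bar\Psi_i|\to251-\bar\Psi\approx112.1<h$, and the detector is silent at all large times. Thus no constant $h$ gives both finitely many false alarms and finitely many misses of every attack whose power exceeds $\operatorname{tr}\Psi(k)$.

**Remark 3.** Those two properties are the conclusions of [1, Th. 3]. That theorem takes $h=\|X\|$ for a constant matrix $X=\Psi(k)-\mathbb E[r(k)r(k)^T\mid\gamma(k)]\ge0$, computed without attack. Such a matrix need not exist. In the present example,

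$$\mathbb E[r(k)^2\mid\gamma(k)=1]=\tfrac12\big(1+\mathbb E[U^2\mid |U|>1]\big)>1=\Psi(k).$$

The proof of Theorem 1 uses no such conditional covariance bound.

## V. Conclusion

The security theorem for the ETDW scheme follows from a lower bound on the transmission rate and a martingale strong law applied to the two test statistics. No analysis of the estimation error is required. When the averaged covariance bounds stay bounded, the same estimates give eventual detection by the finite sample tests above the margin $n_yh$. False alarm guarantees depend on the attack-free behaviour of the estimator and are not established here.

## Appendix: The Case $\mathcal E_v=0$

*1) Some process noise reaches the output.* Let $j\ge0$ be the least integer with $CA^j\mathcal E_w\neq0$. Then $CA^lw(k)=0$ a.s. for $l<j$. Redefine $\mathcal F_k$ so that it includes $w(l)$ only for $l\le k-1-j$. Put $\nu(k)=CA^jw(k-1-j)$ for $k\ge j+2$, and $\nu(k)=0$ otherwise. From

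$$y(k)=CA^{k-1}x(1)+\sum_{l=1}^{k-1}CA^{k-1-l}\big(Bu(l)+w(l)\big),$$

induction on $k$ shows that $y(k)-\nu(k)$ is $\mathcal F_{k-1}$-measurable, and that $\bar y(k)$, $u(k)$ and $\hat x(k+1|k)$ are $\mathcal F_k$-measurable. So (F) holds with $\nu$ in place of $v$. For $k\ge j+2$, the vector $\nu(k)$ has a fixed nonzero centred Gaussian law. The finitely many earlier terms do not affect (8), and both proofs apply unchanged.

*2) No noise reaches the output.* Suppose $CA^j\mathcal E_w=0$ for all $j$. We show that the gain (5) can be defined only if there are at most $n_x$ transmissions.

Let $\mathcal O$ be the observability matrix of $(A,C)$. Then $\mathcal O\mathcal E_w=0$, and by the Cayley–Hamilton theorem there are $\tilde A,\tilde C$ with $\mathcal OA=\tilde A\mathcal O$ and $C=\tilde C\mathcal O$. Put $\Pi(k)=\mathcal OP(k)\mathcal O^T$. By (5),

$$\Pi(k+1)=c_1\tilde AN(k)\tilde A^T,\qquad N(k)=(I-\mathcal OL(k)\tilde C)\Pi(k).$$

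Since $\ker N(k)\supseteq\ker\Pi(k)$, the rank of $\Pi(k)$ never increases. At a transmission, $\Psi(k)=\tilde C\Pi(k)\tilde C^T$ is invertible, so $\Pi(k)\tilde C^T\ne0$. On the other hand,

$$N(k)\tilde C^T=\mathcal O\big(P(k)C^T-L(k)\Psi(k)\big)=0.$$

The rank therefore drops at each transmission, and it starts at no more than $n_x$. Hence $a(k)=0$ for all large $k$, so $\mathcal A(i)\to0$. Inequality (7) then holds trivially, and both theorems follow from it as before. ∎
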